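\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\src}{\mathcal{S}}
\newcommand{\snk}{\mathcal{T}}
\newcommand{\msg}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\boxtimes}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Multicut Certificates in Products via Rank--Nullity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Blasiak's theorem that decodable and certifiable linear network codes over a common field compose under the strong product of node-capacitated networks. The code and both bounds are unchanged. The main step, a lower bound on the rank of the code on every multicut, becomes one application of rank--nullity: the two terms of the bound come from the kernel and the image of a single map. This step uses the clique condition for only one of the two factors.
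\end{abstract}

\section{Introduction}

A multicut of a network separates each of $k$ sources from its own sink. The usual way to show that all multicuts are large is to exhibit a large multicommodity flow, but in directed networks flows can be poor witnesses. Saks, Samorodnitsky and Zosin \cite{Saks} showed that in strong products of paths they fall short by a factor approaching $k$. In terms of the number $n$ of nodes, the worst gap is at least $\tilde\Omega(n^{1/7})$ \cite{CK} and at most $n^{1/3+o(1)}$ \cite{BS}.

Blasiak \cite{Blasiak} proposed linear network codes as witnesses instead. If the symbols sent on every multicut have rank at least $\rho$, then every multicut has at least $\rho$ nodes. She calls such a code \emph{certifiable} when, in addition, each node forms a clique with the neighbors it listens to. Her main theorem combines codes for two networks into a code for their strong product, and bounds both its rate and its rank on multicuts. It implies that the minimum multicut and the coding rate in the product of $k$ paths on $n$ nodes both equal $n^k-(n-1)^k$.

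For the closely related problem of destroying all nontrivial cycles in a discrete torus, this value had been obtained by Bollob\'as, Kindler, Leader and O'Donnell \cite{BKLO}, and Alon and Feldheim \cite{AF} gave a short proof from the Brunn--Minkowski inequality. Those results count nodes in one family of graphs. For the general theorem on codes, the only earlier proof we know is Blasiak's.

\subsection{Our Contributions}

We reprove the main theorem of \cite{Blasiak} in full (Theorem~\ref{thm:main}). Its hardest part is the rank bound, which we obtain in the following form.

\begin{thm}\label{thm:rank}
Let $N_1,N_2$ be node-capacitated instances on $n_1,n_2$ nodes. Suppose that $N_2$ has a $\rho_2$-certifiable code with matrix $L_2$, and that $\sigma$ of its nodes are attached to sources. Let $L_1$ be any matrix over the same field, with rows indexed by the nodes of $N_1$, that has rank at least $\rho_1$ on every multicut of $N_1$. Then $[I_{n_1}\otimes L_2,\,L_1\otimes I_{n_2}]$ has rank at least $n_1\rho_2+(n_2-\sigma)\rho_1$ on every multicut of $N_1\p N_2$.
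\end{thm}

The proof in \cite{Blasiak} builds an auxiliary matrix from the cliques and local equations of both codes and multiplies it by the transposed coding matrix. It then evaluates three families of blocks, sorts them by both node orderings, and applies a lemma on block triangular matrices.

We treat the factors asymmetrically. View the symbols sent in the product as an array, and apply the parity checks of the second code to its rows wherever the multicut allows. The kernel of this map contains one independent copy of the second code per row, each restricted to a multicut. The image consists of one independent copy of the first code per check, again restricted to a multicut. Adding dimensions gives the bound. The auxiliary matrix, the block computations and the block lemma are not needed. The cliques, local equations and ordering of the first code play no part in the rank bound.

The product code, its local equations and the choice of messages to decode are Blasiak's, and our decoder is hers, described as successive cancellation. We also keep, and reprove, her path-lifting lemma (Lemma~\ref{lem:lift}), which generalizes a lemma of \cite{Saks}. The array view, and the fact that row checks turn an array into words of the column code, are classical for the tensor product codes of Wolf \cite{Wolf}.

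\section{Preliminaries}

The notions in this section and the next are those of \cite{Blasiak}.

\begin{definition}
A \emph{node-capacitated instance} $N=(G,\src,\snk,f)$ consists of an undirected graph $G=(V,E)$ on $n$ nodes of unit capacity, paired sources $s_i\in\src$ and sinks $t_i\in\snk$ outside $V$, and a set $f(w)\subseteq V$ of nodes \emph{attached} to each terminal $w$. Arcs lead from each source to its attached nodes, and to each sink from its attached nodes. We write $f(\src)$ and $f(\snk)$ for the sets of nodes attached to some source and to some sink.
\end{definition}

\begin{definition}
The \emph{strong product} $N_1\p N_2$ has node set $V_1\times V_2$. Two distinct nodes are adjacent if they are equal or adjacent in each coordinate. The terminal pairs are those of $N_1$ together with those of $N_2$. A terminal $w$ of $N_1$ is attached to $f_1(w)\times V_2$, and a terminal $w$ of $N_2$ to $V_1\times f_2(w)$.
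\end{definition}

For a vector or array $z$, we write $\supp(z)$ for its set of nonzero positions and $z|_R$ for its restriction to the positions in $R$. The \emph{rank of a matrix $L$ on $R$} is the rank of the rows indexed by $R$, that is,
\[
\rk_R L=\dim\{(Lx)|_R : x \text{ arbitrary}\}.
\]
(This is $\rk(L^TI_R)$ in the notation of \cite{Blasiak}.) The Kronecker product $A\otimes B$ has entry $A[i,j]\,B[i',j']$ in row $(i,i')$ and column $(j,j')$.

\section{Codes and Certificates}

\begin{definition}\label{def:code}
A \emph{linear network code} over a finite field $\F$ consists of an ordering of $V$, a set $\msg$ of messages, each owned by one source, and a matrix $L\in\F^{V\times\msg}$. Each node $v$ must have a \emph{local equation}, meaning a row vector $a_v\in\F^V$ such that
\begin{enumerate}
\item $\supp(a_v)$ consists of $v$ and possibly some earlier neighbors of $v$;
\item every message in $\supp(a_vL)$ is owned by a source attached to $v$.
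\end{enumerate}
\end{definition}

When the messages take values $x\in\F^\msg$, the nodes send the word $Lx$. The local equation lets $v$ compute its symbol from what it receives.

\begin{definition}
A code is \emph{decodable with rate $p$} if there is a set $P$ of $p$ \emph{active} messages with the following property. For each $m\in P$, owned by $s_i$ say, there is a linear \emph{decoder} that maps $(Lx)|_{f(t_i)}$ to $x[m]$ for all $x$ supported in $P$.
\end{definition}

In \cite{Blasiak} a decoder is a row vector $d$ supported in $f(t_i)$ with $\{m\}\subseteq\supp(dL)\subseteq\{m\}\cup(\msg\setminus P)$. Up to scaling $d$, this says exactly that $dLx=x[m]$ for all $x$ supported in $P$, so the definitions agree.

\begin{definition}
A \emph{source-sink path} is a path in $G$, possibly a single node, from $f(s_i)$ to $f(t_i)$ for some $i$. A \emph{multicut} is a subset of $V$ that meets every source-sink path.
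\end{definition}

\begin{definition}
A code is \emph{$\rho$-certifiable} if its local equations can be chosen so that each support is a clique, and $\rk_M L\ge\rho$ for every multicut $M$.
\end{definition}

Since $|M|\ge\rk_M L$, such a code shows that every multicut has at least $\rho$ nodes.

\begin{obs}\label{obs:paths}
An instance with $q$ node-disjoint source-sink paths has a $q$-certifiable code that is decodable with rate $q$.
\end{obs}

\begin{IEEEproof}
Forward one message along each path, ordering the nodes accordingly, and let all other nodes send zero. Each local equation is supported on a node or an edge, and each message reaches its sink. A multicut meets all the paths, so its rows in $L$ include all $q$ unit vectors.
\end{IEEEproof}

\section{Composing Codes in Products}

\begin{thm}[Blasiak \cite{Blasiak}]\label{thm:main}
Let $C_1,C_2$ be linear network codes over $\F$ for instances $N_1,N_2$, with matrices $L_1,L_2$. Then $N_1\p N_2$ has a linear network code $C$ with matrix
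\[
L=[I_{n_1}\otimes L_2,\;L_1\otimes I_{n_2}]
\]
and the following properties.
\begin{enumerate}
\item If each $C_i$ is decodable with rate $p_i$, then $C$ is decodable with rate
\[
p=n_1p_2+\bigl(n_2-|f_2(\snk_2)|\bigr)p_1 .
\]
\item If each $C_i$ is $\rho_i$-certifiable, then $C$ is $\rho$-certifiable for
\[
\rho=n_1\rho_2+\bigl(n_2-|f_2(\src_2)|\bigr)\rho_1 .
\]
\end{enumerate}
\end{thm}

We first recall the application made in \cite{Blasiak}. The construction of Saks et al.\ is the case where $N$ is a path with a terminal at each end and $q=1$.

\begin{cor}
Suppose $N$ has $q$ node-disjoint source-sink paths and $|f(\src)|=|f(\snk)|=q$. Then the minimum multicut and the optimal total coding rate of $N^{\p k}$ both equal $c_k=n^k-(n-q)^k$.
\end{cor}

\begin{IEEEproof}
We have $c_1=q$ and $c_{k+1}=n^kq+(n-q)c_k$. Start from Observation~\ref{obs:paths} and apply Theorem~\ref{thm:main} repeatedly with $N_2=N$. This gives a $c_k$-certifiable code of rate $c_k$ for $N^{\p k}$. Conversely, exactly $c_k$ nodes are attached to sinks. They form a multicut, and everything the sinks receive passes through them, so no code has a larger rate.
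\end{IEEEproof}

The theorem needs one fact about paths, whose proof we give afterwards.

\begin{lemma}\label{lem:lift}
If $M$ is a multicut of $N_1\p N_2$ and $K$ is a nonempty clique of $G_2$, then $\{u:\{u\}\times K\subseteq M\}$ is a multicut of $N_1$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The columns of $L$ are indexed by $V_1\times\msg_2$ and $\msg_1\times V_2$. Give the messages $(u,m)$ and $(m,v)$ to the owner of $m$. Arrange the message values in matrices $Y\in\F^{V_1\times\msg_2}$ and $X\in\F^{\msg_1\times V_2}$. By the definition of $\otimes$, the word sent is the $V_1\times V_2$ array
\begin{equation}\label{eq:array}
Z=YL_2^T+L_1X .
\end{equation}
The first term encodes each row of $Y$ with $C_2$, and the second encodes each column of $X$ with $C_1$. Let $a_u$ and $b_v$ be local equations for $C_1$ and $C_2$, chosen with clique supports in part~2.

\smallskip
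\noindent\textbf{The array is a network code.}
Order $V_1\times V_2$ lexicographically, and give $(u,v)$ the local equation $Z\mapsto a_uZb_v^T$. Its support, $\supp(a_u)\times\supp(b_v)$, consists of $(u,v)$ and earlier neighbors, and is a clique if both factors are. Its value
\[
a_uY(b_vL_2)^T+(a_uL_1)Xb_v^T
\]
involves only messages of sources attached to $v$ in $N_2$ or to $u$ in $N_1$. These sources are attached to $(u,v)$.

\smallskip
\noindent\textbf{The rate is $p$.}
Let $P_1,P_2$ be the active sets of $C_1,C_2$, and put $T=f_2(\snk_2)$. Activate the $p$ messages in $V_1\times P_2$ and $P_1\times(V_2\setminus T)$, and set the rest to zero. Then $L_1X$ vanishes in the columns $T$, so there $Z$ agrees with $YL_2^T$. A sink of $N_2$ therefore just runs its decoders on each row.

A sink $t$ of $N_1$ sees every row $u\in f_1(t)$ in full. It runs all the decoders of $C_2$ on that row, learns row $u$ of $Y$, and subtracts its encoding. It now knows the rows $f_1(t)$ of $L_1X$, and runs its own decoders on each column. All of these steps are linear.

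\smallskip
\noindent\textbf{The rank on a multicut is at least $\rho$.}
Fix a multicut $M$ and put $J=V_2\setminus f_2(\src_2)$. For $u\in V_1$ and $v\in J$ let
\begin{align*}
R_u&=\{v' : (u,v')\in M\},\\
Q_v&=\{u' : \{u'\}\times\supp(b_v)\subseteq M\}.
\end{align*}
Each $R_u$ is a multicut of $N_2$, because row $u$ is a copy of $N_2$. Each $Q_v$ is a multicut of $N_1$ by Lemma~\ref{lem:lift}.

The restrictions $Z|_M$, for arbitrary $X$ and $Y$, form a space of dimension $\rk_M L$. On this space define the linear map
\[
\Phi(Z|_M)=\bigl((Zb_v^T)|_{Q_v}\bigr)_{v\in J}.
\]
By the choice of $Q_v$, the right side reads only entries of $Z$ in $M$. No source is attached to $v\in J$, so $b_vL_2=0$, and \eqref{eq:array} gives
\begin{equation}\label{eq:check}
Zb_v^T=L_1(Xb_v^T)\qquad(v\in J).
\end{equation}

By \eqref{eq:check}, the kernel contains $Z|_M$ whenever $X=0$. The rows of such a $Z$ are arbitrary words of $C_2$, chosen independently. Hence
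\[
\dim\ker\Phi\ \ge\ \sum_{u\in V_1}\rk_{R_u}L_2\ \ge\ n_1\rho_2 .
\]

The vectors $b_v$ are linearly independent, since the last nonzero entry of $b_v$ is at $v$. So by choosing $X$ we can prescribe all the vectors $Xb_v^T$ at will, and \eqref{eq:check} gives
\[
\dim\im\Phi\ =\ \sum_{v\in J}\rk_{Q_v}L_1\ \ge\ |J|\rho_1 .
\]
By rank--nullity, $\rk_M L\ge n_1\rho_2+|J|\rho_1=\rho$.
\end{IEEEproof}

The last step used nothing about $L_1$ except its rank on multicuts, so it also proves Theorem~\ref{thm:rank}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lift}]
If a source-sink path $u_1\ldots u_\ell$ of $N_1$ avoids the set, pick $v_j\in K$ with $(u_j,v_j)\notin M$ for each $j$. Consecutive $v_j$ are equal or adjacent, so $(u_1,v_1)\ldots(u_\ell,v_\ell)$ is a source-sink path of the product, for the same pair, that avoids $M$. This is impossible.
\end{IEEEproof}

\section{Conclusions and Open Questions}

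Blasiak suggests relaxing the definition of certifiability. Theorem~\ref{thm:rank} needs cliques in only one factor, but they cannot be dropped from both. Take the cycle on $\mathbb{Z}_5$ with one terminal pair per edge. Attach the source to an endpoint in $\{0,2,3\}$ and the sink to the other endpoint. The minimal multicuts are the vertex covers $\{i,i+1,i+3\}$. The code in which nodes $0,\ldots,4$ send
\[
x,\quad x+y,\quad y,\quad z,\quad z+x
\]
has rank $3$ on each of them. With this code in both factors, the formula would give $\rho=5\cdot3+2\cdot3=21$. Yet the complement of Shannon's independent set $\{(i,2i):i\in\mathbb{Z}_5\}$ \cite{Shannon} is a multicut of the product with $20$ nodes.

In our rank bound, cliques serve only to make the sets $Q_v$ multicuts. Is there a useful weaker condition on the local equations that still ensures this and is preserved by products?

\end{document}
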